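\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{\LARGE \bf Exact error bounds and optimal tuning of a neuromorphic\\ controller for plasma fuelling with ice pellets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pellet injection fuels a tokamak in bursts of fixed size, so the plasma density can only be regulated up to a residual error.
For a first-order plasma model, an integrate-and-fire controller is known to bring this error within the effect of one pellet, if its threshold and the actuator period are small enough.
This paper computes the asymptotic error exactly, for every actuator period and every linear plant with a positive, integrable and strictly convex pellet response and a vanishing free response.
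The formula holds for all positive thresholds when the plant is a finite positive sum of first-order modes, and for all but countably many otherwise.
For these thresholds, and a reference larger than the effect of one pellet, we obtain a necessary and sufficient condition for the known bound.
We also prove that, for such references, no launch schedule on the same actuator has a smaller asymptotic error than the optimally tuned controller.
For the first-order model with a sufficiently fast actuator, we give an optimal threshold in closed form and a sharper transient estimate.
\end{abstract}

\section{INTRODUCTION}

The power produced by a tokamak depends strongly on the plasma density, which has to be held near a target while particles are continuously lost.
Large machines are expected to rely on frozen fuel pellets for this task.
A pellet raises the density almost instantly by a fixed amount $\alpha$, and a centrifuge can release one only at periodic launch slots.
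The density therefore never settles, and a natural measure of a fuelling controller is the error that remains in steady state.

Jansen, Petri, van Berkel and Heemels \cite{J1}, building on \cite{Petri}, proposed to let an integrate-and-fire neuron select the slots.
For a first-order plant they proved that the error is ultimately at most $\alpha$, provided that the slot period and the neuron threshold lie below explicit limits.
Their extended paper \cite{J2} states the same guarantee, and also studies sigma-delta modulation and pellet preparation times.
It observes that an intermediate threshold can reduce the error, but gives no guarantee for this.
Other recent designs \cite{Lorden,Medvedev} vary the size of the impulses, which is not possible with identical pellets.
These results do not determine the actual error, the full set of suitable thresholds, or whether another controller could do better.

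Our answers use balanced, or Sturmian, sequences.
It is classical that these describe the Nagumo--Sato neuron \cite{NS,Hata}, leaky sigma-delta modulators \cite{Feely} and contracted rotations \cite{LN,JO}.
The staircase relation between parameter and firing rate, and the exponential case of the series used below, come from that literature.
Extremal properties of balanced sequences are known as well \cite{Hajek,BD}.
The convergence results in \cite{NS,Hata,Feely,LN,JO} concern scalar maps.
Here the loop contains a rectified integrator with reset and a plant of arbitrary order.
We handle it by comparing a launch sequence with its own translates, as in Aubry--Mather theory \cite{Bangert}, but in the order of weak majorisation \cite{MOA}.

The first contribution is an exact formula for the asymptotic error of plants with a strictly convex pellet response (Assumption~\ref{as}).
It needs no upper limit on the threshold or the slot period.
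Countably many thresholds are excluded in general, and none for positive sums of first-order modes, which include the model of \cite{J1,J2}.
The second contribution, for references above $\alpha$, is a necessary and sufficient condition for the ultimate bound $\alpha$.
The third, for the same references, is a proof that the tuned controller has the least asymptotic error of all launch schedules.
In the example of \cite{J1}, the admissible threshold range grows by a factor $3.2$, and the least possible error is about $0.825\alpha$.

\section{PRELIMINARIES}

We write $[a]_+:=\max(0,a)$, and $\lfloor a\rfloor$, $\lceil a\rceil$ for the floor and ceiling of $a\in\R$.
The one-sided limits of a function $f$ are $f(a^-)$ and $f(a^+)$.
For a sequence $S$, the sequence $S-1$ has entries $S_i-1$.
Sequences converge if they converge entry by entry.

The closed loop in \cite{J1} is a hybrid system in the sense of \cite{Goebel}.
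It jumps once per slot, so we identify a maximal solution with a right-continuous function of $t\geq0$.
The values just before jumps are left limits, and all bounds below cover them too.

\section{HYBRID MODEL FOR THE PLASMA DENSITY}

If pellets are launched at times $t_0<t_1<\cdots$, the density is
\begin{equation}
n_e(t)=w(t)+\sum_{j:\,t_j\leq t}g(t-t_j),\label{eq:plant}
\end{equation}
where $g$ is the response to one pellet and $w$ collects the free response and any transient disturbance.
For a reference $r>0$, the error is $x:=r-n_e$.

\begin{assumption}\label{as}
The function $g:\R_{\geq0}\to\R_{>0}$ is continuous, integrable and strictly convex, with $g(0)=\alpha$.
The function $w$ is continuous and $w(t)\to0$ as $t\to\infty$.
\end{assumption}

It follows that $g$ decreases strictly to zero.
Convexity means that the outflow caused by a pellet decreases with time.
We call the plant \emph{multi-exponential} if $n_e=z_1+\dots+z_N$, where
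\begin{equation}
\dot z_m=-z_m/\tau_m,\qquad z_m^+=z_m+\alpha_m\label{eq:modes}
\end{equation}
between and at launches, respectively, and $\tau_m,\alpha_m>0$.
Such a plant satisfies Assumption~\ref{as} for every initial state.
The model of \cite{J1,J2} is the case $N=1$, with $g(t)=\alpha e^{-t/\tau}$.

Slots occur every $T_c>0$ time units.
To allow for pellet preparation, launches must be at least $\ell T_c$ apart, where $\ell\in\Z_{>0}$.
A \emph{schedule} is any finite or infinite sequence of slots with this spacing.
It need not be produced by a causal controller.

\section{NEUROMORPHIC CONTROLLER}\label{sec:ctrl}

We use the controller of \cite{J1}.
Its membrane potential $\xi\geq0$ and timer $T\in[0,T_c]$ satisfy
\begin{equation}
\dot\xi=[x]_+,\qquad \dot T=1 .
\end{equation}
A slot occurs when $T=T_c$, and $T$ is then reset to zero.
The slot is \emph{available} unless a pellet was launched less than $\ell T_c$ earlier.
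Let $\Delta>0$ be the threshold.
At an available slot, a pellet is launched if $\xi>\Delta$ and is not launched if $\xi<\Delta$.
Both choices are allowed if $\xi=\Delta$.
A launch resets $\xi$ to zero, and $\xi$ is unchanged at all other slots.
For $N=\ell=1$ this is the closed loop of \cite[Theorem~1]{J1} and \cite[Theorem~1]{J2}.

\section{MAIN ANALYSIS}

For a real number $\nu\geq1$, which represents the mean number of slots per pellet, define
\begin{align}
U(\nu)&:=\sum_{i\geq0}g(\lfloor i\nu\rfloor T_c),\quad
L(\nu):=\sum_{i\geq1}g(\lceil i\nu\rceil T_c),\\
H(\nu)&:=\int_0^{\lfloor\nu\rfloor T_c}\Big[r-\sum_{i\geq1}g(\lfloor i\nu\rfloor T_c-v)\Big]_+dv,\\
E(\nu)&:=\max\{r-L(\nu),\,U(\nu)-r\}.
\end{align}
The function $H$ is nondecreasing, right-continuous and unbounded, as shown in the Appendix, so we can set
\begin{equation}
\nu_\Delta:=\min\{\nu\geq\ell: H(\nu)\geq\Delta\}.
\end{equation}
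A threshold is \emph{critical} if $\nu_\Delta$ is rational and either $\Delta=H(\nu_\Delta)$, or $\nu_\Delta>\ell$ and $\Delta=H(\nu_\Delta^-)$.
There are countably many critical thresholds.
We call $\Delta$ \emph{regular} if it is not critical or the plant is multi-exponential.
In particular, every $\Delta>0$ is regular for the model of \cite{J1,J2}.

\begin{theorem}\label{th:exact}
Consider \eqref{eq:plant} under Assumption~\ref{as} with the controller of Section~\ref{sec:ctrl}, for any $r,T_c,\Delta>0$ and $\ell\in\Z_{>0}$, and let $\nu=\nu_\Delta$.
Every maximal solution has infinitely many launches, and $t_j/j\to\nu T_c$.
If $\Delta$ is regular, then for each $i\geq1$ and all sufficiently large $j$,
\begin{equation}
t_j-t_{j-i}\in\{\lfloor i\nu\rfloor T_c,\lceil i\nu\rceil T_c\},\label{eq:bal}
\end{equation}
and
\begin{equation}
\begin{aligned}
\liminf_{t\to\infty}x(t)&=r-U(\nu)>-\alpha,\\
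\limsup_{t\to\infty}x(t)&=r-L(\nu).
\end{aligned}\label{eq:exact}
\end{equation}
Hence $\limsup_{t\to\infty}|x(t)|=E(\nu_\Delta)$ for regular $\Delta$.
\end{theorem}

All proofs are in the Appendix.
The limits in \eqref{eq:exact} depend neither on the initial state nor on the choices made when $\xi=\Delta$.
For rational $\nu$, \eqref{eq:bal} says that the launches become periodic in finite time.
Because \eqref{eq:exact} consists of equalities, it also decides when the ultimate bound of \cite{J1,J2} holds.

\begin{theorem}\label{th:iff}
Let Assumption~\ref{as} hold and $r>\alpha$.
If $U(\ell)<r$, no schedule achieves
\begin{equation}
\limsup_{t\to\infty}|x(t)|\leq\alpha.\label{eq:ps}
\end{equation}
If $U(\ell)\geq r$, let $\nu_\alpha:=\max\{\nu\geq\ell:L(\nu)\geq r-\alpha\}$.
Then $\Delta_{\max}:=H(\nu_\alpha)$ is positive.
For regular $\Delta$, every maximal solution satisfies \eqref{eq:ps} if $\Delta\leq\Delta_{\max}$, and none does if $\Delta>\Delta_{\max}$.
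\end{theorem}

Next we compare the controller with every other way of using the same actuator.

\begin{theorem}\label{th:opt}
Let Assumption~\ref{as} hold and $r>\alpha$, and define
\begin{equation}
\nu^\star:=\min\{\nu\geq\ell:U(\nu)+L(\nu^+)\leq2r\}.
\end{equation}
Every schedule satisfies $\limsup_{t\to\infty}|x(t)|\geq E(\nu^\star)$.
There is a regular threshold with $\nu_\Delta=\nu^\star$, and for it every maximal solution attains this lower bound.
\end{theorem}

On these plants, therefore, neither sigma-delta modulation nor predictive control can have a smaller asymptotic error than the tuned neuron.
This settles, for the asymptotic error, the comparison raised in \cite{J2}.
The other regular thresholds are optimal in a related sense.
By Lemma~\ref{le:lower}, no schedule with the same mean pellet rate keeps the density in a narrower asymptotic interval than $[L(\nu_\Delta),U(\nu_\Delta)]$.

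For the first-order plant, put $\lambda:=e^{-T_c/\tau}$, $\tau_d:=\tau\ln\frac{r}{r-\alpha}$,
\[
P(\nu):=\alpha\sum_{i\geq1}\lambda^{\lfloor i\nu\rfloor},\quad
\Psi(c):=\tau\Big(r\ln\frac rc-r+c\Big),
\]
where $c\in(0,r]$.
The function $\Psi$ decreases strictly from $\infty$ to $0$.
The sufficient conditions of \cite{J1}, as stated in \cite[Theorem~1]{J2}, are $T_c\leq\tau_d$ and
\begin{equation}
0<\Delta\leq\Delta_0:=\Psi\big((r-\alpha)/\lambda\big).
\end{equation}
The first is the same as $U(1)\geq r$, so it is necessary.
The second is almost never necessary.

\begin{corollary}\label{co}
Let $N=\ell=1$ in \eqref{eq:modes}, $r>\alpha$ and $T_c\leq\tau_d$.

(i) $\Delta_{\max}=\Psi(P(\nu_\alpha))\geq\Delta_0$.
For given $\alpha,\tau,T_c$, the inequality is strict for almost every admissible $r$.
It is also strict at $T_c=\tau_d$, where $\Delta_0=0$.

(ii) Let $\Delta=\Psi(c)\in(0,\Delta_{\max}]$, $x(0)\leq r$ and $\xi(0)=T(0)=0$.
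Then, for all $t\geq0$,
\begin{equation}
\begin{aligned}
x(t)&\leq r-\lambda c+e^{-t/\tau}[x(0)]_+,\\
x(t)&\geq\min\{r-e^{-t/\tau}(r-x(0)),\,r-c-\alpha\}.
\end{aligned}\label{eq:trans}
\end{equation}

(iii) If $T_c<\tau_d$, the threshold
\begin{equation}
\Delta^\star:=\Psi(c^\star),\qquad c^\star:=\frac{2r-\alpha}{1+\lambda},
\end{equation}
attains the optimum of Theorem~\ref{th:opt}.
From the initial states in (ii), it gives $|x(t)|\leq\varepsilon+e^{-t/\tau}|x(0)|$, where
\begin{equation}
\varepsilon:=\frac\alpha2+\Big(r-\frac\alpha2\Big)\tanh\frac{T_c}{2\tau}<\alpha .
\end{equation}
\end{corollary}

For $\Delta\leq\Delta_0$ we have $r-\lambda c\leq\alpha$.
Hence \eqref{eq:trans} sharpens the upper estimate $\alpha+\frac{r}{r-\alpha}e^{-t/\tau}[x(0)]_+$ of \cite{J1,J2}, and it raises their lower level $-\alpha$ by $r-c$.
For $\Delta_0<\Delta\leq\Delta_{\max}$, the offset $r-\lambda c$ exceeds $\alpha$, although \eqref{eq:ps} still holds.
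As $T_c\to0$, the bound $\varepsilon$ tends to $\alpha/2$, half of the earlier guarantee.

\begin{rem}
A merely nonincreasing $g$ is not enough for Theorem~\ref{th:exact}.
Take $T_c=\ell=1$ and $r=1.2$.
Let $g$ interpolate the values $1,0.9,0.8,0.7,0$ linearly at $t=0,\dots,4$, and vanish afterwards.
Consider launching at every second slot, or at two consecutive slots out of four.
In both periodic regimes the density is below $r$ just before each launch and above $r$ at each skipped slot.
Both are therefore solutions for small $\Delta$, with suitable compactly supported $w$.
Their density ranges, $[0.8,1.8]$ and $[0.7,1.9]$, differ.
\end{rem}

\section{NUMERICAL EXAMPLE}

We take the data of \cite{J1}: $\alpha=10^{19}$~m$^{-3}$, $r=7\alpha$, $\tau=0.1$~s, $T_c=0.01$~s and $\ell=1$.
Thresholds are in m$^{-3}$s.
For rational $\nu$ the series $U$ and $L$ are finite sums of geometric series, and evaluating \eqref{eq:exact} gives the following values.

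\begin{center}
\begin{tabular}{cccc}
$\Delta$ & $\nu_\Delta$ & $\liminf x/\alpha$ & $\limsup x/\alpha$\\ \hline
$1$ & $7/5$ & $-0.947$ & $0.621$\\
$2\times10^{15}$ & $10/7$ & $-0.825$ & $0.769$\\
$10^{16}$ & $3/2$ & $-0.349$ & $0.983$\\
$3.2\times10^{16}$ & $3/2$ & $-0.349$ & $0.983$
\end{tabular}
\end{center}

The first and third rows are the two tunings simulated in \cite{J1}.
Since $L(3/2)\approx6.017\alpha$ and $L((3/2)^+)\approx5.745\alpha$, we have $\nu_\alpha=3/2$.
This gives $\Delta_{\max}\approx3.22\times10^{16}$, compared with $\Delta_0\approx1.008\times10^{16}$.
Every threshold above $\Delta_{\max}$ has an asymptotic error larger than $1.25\alpha$.

The optimal threshold is $\Delta^\star\approx2.23\times10^{15}$, with $\varepsilon\approx0.8247\alpha$.
Both $U(10/7)-r$ and $r-L((10/7)^+)$ exceed $0.824\alpha$.
By monotonicity of $U$ and $L$, so does the asymptotic error of every schedule.

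\section{CONCLUSIONS}

We determined the asymptotic error of the integrate-and-fire pellet controller under Assumption~\ref{as}, for every regular threshold.
For $r>\alpha$, this gives the exact condition for the ultimate bound $\alpha$, and shows that a suitable threshold attains the least error that the actuator allows.
Two directions remain open.

\paragraph{Transients}
The estimate \eqref{eq:trans} is limited to the first-order plant.
For higher-order plants, our argument gives no convergence rate.

\paragraph{Delay and uncertainty}
Flight delays, lost pellets and persistent noise are outside the model \eqref{eq:plant}, and the optimality result does not cover them.

\appendix

We choose the time unit so that $T_c=1$.
This rescales $\xi$, $\Delta$ and $H$ by the same factor.
In the proofs of the theorems we also place the origin at the first slot, so that the launch times $t_j$ are integers.

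\medskip\noindent\textbf{The membrane potential as a function of past launches}

Let $\mathcal S$ be the set of strictly increasing sequences $S=(S_i)_{i\geq1}$ of positive integers, and define
\begin{equation}
\Theta(S):=\int_0^{S_1}\Big[r-\sum_{i\geq1}g(S_i-v)\Big]_+dv .
\end{equation}
This is the value of $\xi$ when $w=0$ and the earlier pellets were launched $S_1,S_2,\dots$ slots ago.
The terms satisfy $g(S_i-v)\leq g(i-1)$, which is summable.
Hence $\Theta$ is continuous under entrywise convergence.
The same bound justifies all termwise limits below.

The next lemma rests on the Tomi\'c--Weyl inequality for weak majorisation \cite{MOA}.
We include the proof because we need strictness.

\begin{lemma}\label{le:maj}
Let $S,S'\in\mathcal S$ be distinct, with $A_m:=\sum_{i=1}^m(S_i'-S_i)\geq0$ for all $m\geq1$.
Then $\Theta(S)<\Theta(S')$, unless both are zero.
\end{lemma}

\noindent\emph{Proof.}
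We have $S_1\leq S_1'$.
Fix $v\in[0,S_1)$ and let $-\kappa_i$ be the right derivative of $g$ at $S_i'-v$.
The $\kappa_i$ are positive and decreasing.
By strict convexity,
\[
g(S_i-v)-g(S_i'-v)\geq\kappa_i(S_i'-S_i),
\]
with strict inequality if $S_i\neq S_i'$.
Summation by parts gives
\[
\sum_{i=1}^m\kappa_i(S_i'-S_i)=\kappa_mA_m+\sum_{i<m}(\kappa_i-\kappa_{i+1})A_i\geq0 .
\]
Therefore $\sum_ig(S_i-v)>\sum_ig(S_i'-v)$.
On $[0,S_1)$, the integrand of $\Theta(S)$ is thus at most that of $\Theta(S')$, and strictly smaller wherever it is positive.
\hfill$\blacksquare$

\medskip
We collect four properties of $U$, $L$ and $H$.

(P1) $U$ and $L$ are decreasing, with limits $\alpha$ and $0$ at infinity.
$U$ is right-continuous, $L$ is left-continuous, and $L(\nu^+)=\sum_{i\geq1}g(\lfloor i\nu\rfloor+1)$ is right-continuous in $\nu$.
These facts follow term by term.

(P2) $H(\nu)=\Theta((\lfloor i\nu\rfloor)_i)$, so $H$ is right-continuous and $H(\nu^-)=\Theta((\lceil i\nu\rceil-1)_i)$ for $\nu>1$.
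By Lemma~\ref{le:maj}, $H$ is nondecreasing.
If $H(\nu)>0$, the lemma also gives $H(\mu)<H(\nu)$ for $\mu<\nu$, and $H(\nu^-)<H(\nu)$ when $\nu>1$ is rational.
Consecutive terms of $(\lfloor i\nu\rfloor)_i$ differ by at least $\lfloor\nu\rfloor$, so $H(\nu)\geq r\lfloor\nu\rfloor-\int_0^\infty g$ and $H$ is unbounded.

(P3) $H(\nu)>0$ if and only if $U(\nu)<r+\alpha$.
Indeed, the integrand of $H$ is continuous, nonincreasing in $v$, and equals $[r+\alpha-U(\nu)]_+$ at $v=0$.

(P4) $U(\nu)<L(\nu^+)+2\alpha$.
This follows from $g(\lfloor\nu\rfloor)<\alpha$ and $\lfloor(i+1)\nu\rfloor\geq\lfloor i\nu\rfloor+1$.

\medskip\noindent\textbf{A limit that applies to every schedule}

\begin{lemma}\label{le:lower}
If a schedule is infinite and $\nu:=\liminf_jt_j/j$ is finite, then $\nu\geq\ell$ and
\[
\limsup_{t\to\infty}n_e(t)\geq U(\nu),\qquad\liminf_{t\to\infty}n_e(t)\leq L(\nu).
\]
For every other schedule, $\liminf_{t\to\infty}n_e(t)=0$.
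\end{lemma}

\noindent\emph{Proof.}
The spacing constraint gives $\nu\geq\ell$.
For $\mu>\nu$, the sequence $t_j-j\mu$ is unbounded below, so it reaches a new minimum for infinitely many $j$.
For those $j$, we have $t_j-t_{j-i}\leq\lfloor i\mu\rfloor$ for all $i\leq j$.
Hence $\limsup_jn_e(t_j)\geq U(\mu)$, and we let $\mu\downarrow\nu$.

For $1<\mu<\nu$, the sequence $t_j-j\mu$ reaches a new maximum for infinitely many $j$.
For those $j$, we have $t_j-t_{j-i}\geq\lceil i\mu\rceil$ for all $i\leq j$.
Hence $\liminf_jn_e(t_j^-)\leq L(\mu)$, and we let $\mu\uparrow\nu$.
As $n_e\geq w$, this also covers $\nu=\infty$.
If $\nu=1$, use $t_j-t_{j-i}\geq i$ instead.
For a finite schedule, $n_e(t)\to0$.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:exact}.}
Fix a maximal solution and write $\nu=\nu_\Delta$.
Choose $K_0\in\Z_{>0}$ with $\sum_{k\geq K_0}g(k)\leq r/4$.
For large $t$, we have $x(t)\geq r/2$ whenever no launch occurred in $(t-K_0,t]$.
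So there are infinitely many launches, and the gaps $t_j-t_{j-1}$ are bounded by some $K$.

\medskip\noindent\textbf{Limit patterns}

For an integer sequence $\sigma=(\sigma_j)_{j\in\Z}$ with gaps in $[\ell,K]$, define its history $S^j\in\mathcal S$ at $j$ by $S^j_i:=\sigma_j-\sigma_{j-i}$.
We call $\sigma$ a \emph{pattern} if, for every $j$,
\begin{equation}
\Theta(S^j)\geq\Delta,\quad\text{and}\quad\Theta(S^j-1)\leq\Delta\ \text{ if }S^j_1>\ell .\label{eq:rule}
\end{equation}
Along the solution, $\xi\geq\Delta$ just before each launch, and $\xi\leq\Delta$ one slot earlier if the gap exceeds $\ell$.
Now let $j_k\to\infty$.
Since the gaps are bounded, the sequences $(t_{j_k+j}-t_{j_k})_j$ have an entrywise convergent subsequence.
Since $w\to0$, the limit satisfies \eqref{eq:rule}.
We call it a \emph{limit pattern}.
Consequently, any restriction on finitely many consecutive gaps that holds in all limit patterns holds along the solution for all large $j$.

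\medskip\noindent\textbf{Mean spacing of a pattern}

We claim that every pattern satisfies
\begin{equation}
(\sigma_0-\sigma_{-m})/m\to\nu\quad\text{as }m\to\infty.\label{eq:mean}
\end{equation}
Suppose that the upper limit exceeds some $\mu>\nu$, and put $\psi_j:=\sigma_j-j\mu$.
Then $\psi_0-\psi_{-m_k}\to\infty$ for some $m_k\to\infty$.
Let $j_k$ maximise $\psi$ on $\{-m_k,\dots,0\}$.
The increments of $\psi$ are bounded, so $j_k+m_k\to\infty$.
Moreover, $S^{j_k}_i\geq i\mu$ for $i\leq j_k+m_k$.
A subsequence of these histories converges to some $S$ with $S_i\geq\lceil i\mu\rceil$ for all $i$, and in particular $S_1>\ell$.
Then \eqref{eq:rule}, Lemma~\ref{le:maj} and (P2) give the contradiction
\[
\Delta\geq\Theta(S-1)\geq H(\mu^-)>H(\nu)\geq\Delta .
\]
If the lower limit is less than some $\mu<\nu$, then $\mu>\ell$.
Taking minimisers instead, we obtain $S$ with $S_i\leq\lfloor i\mu\rfloor$ for all $i$.
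Then $\Delta\leq\Theta(S)\leq H(\mu)<\Delta$, which is again impossible.

\medskip\noindent\textbf{Comparison of two patterns}

The key step is that a pattern which is cumulatively late relative to another can never become early.

\begin{lemma}\label{le:order}
Let $\sigma,\sigma'$ be patterns and $\eta:=\sigma-\sigma'$.
Suppose that, for some $j$, the sums $\sum_{i=1}^m\eta_{j-i}$, $m\geq1$, are nonnegative and not all zero.
Then $\eta_k\geq0$ for all $k\geq j$.
\end{lemma}

\noindent\emph{Proof.}
Let $S,S'$ be the two histories at $j$.
If $\eta_j\leq-1$, then
\[
(S_i'-1)-S_i=\eta_{j-i}-\eta_j-1\geq\eta_{j-i}.
\]
In particular $S_1'>S_1\geq\ell$.
Lemma~\ref{le:maj} applies to $S$ and $S'-1$, and \eqref{eq:rule} gives $\Delta\leq\Theta(S)<\Theta(S'-1)\leq\Delta$.
This contradiction shows that $\eta_j\geq0$.
The hypothesis then holds at $j+1$, and induction completes the proof.
\hfill$\blacksquare$

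\medskip
For integers $p$ and $q\geq1$, the translate $\sigma_j':=\sigma_{j-q}+p$ of a pattern is a pattern, and $\eta_j=S^j_q-p$.
Let $X_0:=0$ and $X_j-X_{j-1}:=\eta_j$.
By \eqref{eq:mean},
\[
-X_{-m}=\sum_{k=0}^{q-1}(\sigma_{-k}-\sigma_{-m-k})-pm=(q\nu-p)m+o(m).
\]
Suppose that $p<q\nu$, so that $X_{-m}\to-\infty$.
For any $k$, the maximum of $X$ over the indices below $k$ is attained, say at $j-1$.
Lemma~\ref{le:order} applies at $j$ and gives $S^k_q\geq p$.
If $p>q\nu$, exchanging $\sigma$ and $\sigma'$ gives $S^k_q\leq p$.
Hence every pattern satisfies
\begin{equation}
|S^j_i-i\nu|\leq1\quad\text{for all }j\in\Z,\ i\geq1.\label{eq:one}
\end{equation}
For each $i$, this gives $|t_j-t_{j-i}-i\nu|\leq1$ for large $j$.
All limit points of $t_j/j$ are then within $1/i$ of $\nu$, so $t_j/j\to\nu$.
It also proves \eqref{eq:bal} whenever $i\nu\notin\Z$, and thus for all $i$ if $\nu$ is irrational.

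\medskip\noindent\textbf{Rational mean spacing}

Let $\nu=p/q$ in lowest terms.
To complete the proof of \eqref{eq:bal}, it suffices to show that
\begin{equation}
\delta_j:=t_j-t_{j-q}-p=0\quad\text{for all large }j.\label{eq:per}
\end{equation}
For a pattern, put $\phi_j:=\sigma_j-j\nu$, so that $\eta_j=S^j_q-p=\phi_j-\phi_{j-q}$.
By \eqref{eq:one}, all $\phi_j$ lie in one closed interval of length $1$.

Suppose that $\eta_k\neq0$.
Then $\phi_k$ and $\phi_{k-q}$ are the two endpoints of that interval.
The difference $\phi_j-\phi_k$ is an integer exactly when $j\equiv k$ modulo $q$.
For these $j$, $\phi_j$ is an endpoint.
For all other $j$, it is an interior point and $\eta_j=0$.
Thus the nonzero entries of $\eta$ equal $\pm1$ and alternate in sign.

If $\eta_k=-1$ and an earlier entry is nonzero, the sums $\sum_{i=1}^m\eta_{k-i}$ lie in $\{0,1\}$ and are not all zero.
This contradicts Lemma~\ref{le:order}.
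The same argument applies to $\eta_k=1$ after exchanging $\sigma$ and its translate.
So $\eta_j=0$ for all $j<k$, and two cases remain.
\begin{itemize}
\item[(a)] $\eta_k=1$.
Then $\phi_k-\phi_{k-i}\in(0,1]$, that is, $S^k_i=\lfloor i\nu\rfloor+1$ for all $i$.
By \eqref{eq:rule}, $H(\nu)\leq\Delta$, and hence $\Delta=H(\nu)$.
\item[(b)] $\eta_k=-1$.
Then $S^k_i=\lceil i\nu\rceil-1$ for all $i$, which requires $\nu>\ell$.
By \eqref{eq:rule}, $H(\nu^-)\geq\Delta$, and hence $\Delta=H(\nu^-)$.
\end{itemize}
In both cases $\Delta$ is critical, so \eqref{eq:per} holds for all noncritical thresholds.
By (P2), at most one of the cases can occur for a given $\Delta$.

\medskip\noindent\textbf{Critical thresholds for multi-exponential plants}

Let the plant be \eqref{eq:modes}, and suppose that $\delta_k\neq0$ for infinitely many $k$.

First let $\Delta=H(\nu)$.
By case (a), along these indices we eventually have $\delta_k=1$, and $t_k-t_{k-i}\to\lfloor i\nu\rfloor+1$ for each $i\geq1$.
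We compare the solution with the periodic open-loop response $\bar z_m$, $\bar n_e$ to the launches
\[
\bar t_j:=t_k+\lfloor(j-k)\nu\rfloor,\qquad j\in\Z.
\]
Their histories satisfy $\lfloor i\nu\rfloor\leq\bar S^j_i\leq\lceil i\nu\rceil$ and $\bar S^k_i=\lceil i\nu\rceil$.
For each mode, $z_m(t_k)-\bar z_m(t_k)$ therefore tends to
\[
\alpha_m\sum_{i\geq1}\Big(e^{-(\lfloor i\nu\rfloor+1)/\tau_m}-e^{-\lceil i\nu\rceil/\tau_m}\Big)<0 .
\]
Fix such a $k$, large enough that all $N$ differences are negative, that $t_j=\bar t_j$ for $k-q<j\leq k$, and that $\delta_j\in\{0,1\}$ for $j\geq k$.
Let $k'>k$ be the next index with $\delta_{k'}\neq0$.
Then $t_j=\bar t_j$ for $k\leq j<k'$, and $t_{k'}=\bar t_{k'}+1$.

Each difference $z_m-\bar z_m$ keeps its sign while the launches agree, so $n_e<\bar n_e$ on $[t_k,\bar t_{k'})$.
Since $\Theta(\bar S^{k'})\geq H(\nu)>0$, at the slot $\bar t_{k'}$ we get
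\[
\xi>\Theta(\bar S^{k'})\geq H(\nu)=\Delta .
\]
This slot is available because $\lfloor\nu\rfloor\geq\ell$.
A pellet must be launched there, which contradicts $t_{k'}=\bar t_{k'}+1$.

Now let $\nu>\ell$ and $\Delta=H(\nu^-)$.
By case (b), eventually $\delta_k=-1$, and $t_k-t_{k-i}\to\lceil i\nu\rceil-1$.
Take $\bar t_j:=t_k+\lceil(j-k)\nu\rceil$, for which $\bar S^k_i=\lfloor i\nu\rfloor$.
The limiting mode differences are now positive.
The same construction gives $t_{k'}=\bar t_{k'}-1$ and $n_e>\bar n_e$ on $[t_k,t_{k'})$.
Thus
\[
0<\Delta\leq\xi(t_{k'}^-)<\Theta(\bar S^{k'}-1)\leq H(\nu^-)=\Delta,
\]
a contradiction.
This proves \eqref{eq:bal} for every regular threshold.

\medskip\noindent\textbf{Extreme values of the density}

The function $n_e-w$ decreases between launches.
For $t\in[t_j,t_{j+1})$, it follows that
\[
\sum_{i=1}^{j+1}g(t_{j+1}-t_{j+1-i})\leq n_e(t)-w(t)\leq\sum_{i=0}^{j}g(t_j-t_{j-i}).
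\]
By \eqref{eq:bal}, $\liminf n_e\geq L(\nu)$ and $\limsup n_e\leq U(\nu)$.
Lemma~\ref{le:lower} gives the reverse inequalities.
Finally, $H(\nu)\geq\Delta>0$ and (P3) give $r-U(\nu)>-\alpha$.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:iff}.}
By Lemma~\ref{le:lower}, every schedule has $\liminf n_e\leq L(\ell)=U(\ell)-\alpha$.
This excludes \eqref{eq:ps} if $U(\ell)<r$.

If $U(\ell)\geq r$, then $\nu_\alpha$ exists by (P1), and $L(\nu_\alpha^+)\leq r-\alpha$.
By (P4) and (P3), $H(\nu_\alpha)>0$.
For regular $\Delta$, \eqref{eq:exact} shows that a solution satisfies \eqref{eq:ps} exactly when $L(\nu_\Delta)\geq r-\alpha$.
This is equivalent to $\nu_\Delta\leq\nu_\alpha$, and hence to $\Delta\leq H(\nu_\alpha)$.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:opt}.}
The number $\nu^\star$ exists by (P1).
We first show that it minimises $E$ on $[\ell,\infty)$.
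If $\nu>\nu^\star$, then
\[
E(\nu)\geq r-L((\nu^\star)^+)\geq E(\nu^\star),
\]
where the last step uses the definition of $\nu^\star$ and the monotonicity of $L$.
If $\ell\leq\nu<\mu<\nu^\star$, then
\[
E(\nu)\geq U(\mu)-r>r-L(\mu^+)\geq r-L(\mu).
\]
Letting $\mu\uparrow\nu^\star$ gives $E(\nu)\geq r-L(\nu^\star)$.
Also $E(\nu)\geq U(\nu^\star)-r$, so $E(\nu)\geq E(\nu^\star)$.

Since $E(\nu)<r$ for large $\nu$, we have $E(\nu^\star)<r$.
By Lemma~\ref{le:lower}, the asymptotic error of any schedule is at least $r$, or at least $E(\nu)$ for some $\nu\geq\ell$.
This proves the lower bound.

By (P4),
\[
2U(\nu^\star)<U(\nu^\star)+L((\nu^\star)^+)+2\alpha\leq2r+2\alpha,
\]
so $H(\nu^\star)>0$ by (P3).
If $\nu^\star$ is irrational, take $\Delta=H(\nu^\star)$.
If $\nu^\star=\ell$, take $\Delta\in(0,H(\ell))$.
Otherwise, take $\Delta\in(H((\nu^\star)^-),H(\nu^\star))$.
By (P2), such a $\Delta$ exists, satisfies $\nu_\Delta=\nu^\star$, and is not critical.
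Theorem~\ref{th:exact} completes the proof.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Corollary~\ref{co}.}
Here $U=\alpha+P$ and $L(\nu^+)=\lambda P(\nu)$.
Set $\Psi(c):=0$ for $c>r$.
Then
\begin{align*}
\Psi(c)&=\int_0^\infty[r-ce^{v/\tau}]_+\,dv,\\
H(\nu)&=\int_0^{\lfloor\nu\rfloor}[r-P(\nu)e^{v/\tau}]_+\,dv .
\end{align*}
Since $\lfloor(i+1)\nu\rfloor-\lfloor\nu\rfloor\leq\lceil i\nu\rceil$, we have
\begin{equation}
\lambda^{-\lfloor\nu\rfloor}P(\nu)\geq\alpha+L(\nu)\geq r\quad\text{for }1\leq\nu\leq\nu_\alpha.\label{eq:above}
\end{equation}
Hence $H(\nu)=\Psi(P(\nu))$ on $[1,\nu_\alpha]$.

(i) We have $\lambda P(\nu_\alpha)=L(\nu_\alpha^+)\leq r-\alpha\leq\lambda r$.
So $\Delta_{\max}\geq\Delta_0$, and equality requires that $(r-\alpha)/\lambda$ be a value of $P$.
The function $P$ is a sum of nonincreasing step functions that tend to zero, so its jumps add up to $P(1)$.
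The open intervals skipped at these jumps fill $(0,P(1)]$ up to a null set.
The range of $P$ therefore has measure zero.
At $T_c=\tau_d$, we have $\Delta_0=\Psi(r)=0<\Delta_{\max}$.

(ii) Consider a cycle that starts at $t'$, which is either $0$ or a launch time, and ends with the next launch, $k$ slots later.
During the cycle, if $n_e>0$, we have $\xi\leq\Psi(n_e)$, with equality if $n_e(t')\geq r$.
A launch thus requires $n_e\leq c$.
So $n_e\leq c+\alpha$ from the first launch on, which gives the lower bound in \eqref{eq:trans}.

Put $b:=r-\lambda c$.
If $x(t')\leq0$, then $n_e\geq c$ at $t'$ and at every skipped slot.
Hence $x\leq b$ throughout the cycle.

If $x(t')>0$, the potential $i\geq1$ slots into the cycle exceeds $\Psi(r\lambda^i)$.
That slot can be skipped only if $r\lambda^i>c$.
Hence $r\lambda^{k-1}>c$, which is also true for $k=1$, and so $r(1-\lambda^k)<b$.
Let $m:=\lfloor\nu_\alpha\rfloor$.
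By (i) and \eqref{eq:above}, $c\geq P(\nu_\alpha)\geq r\lambda^m$, so $k\leq m$.
Since $\alpha/(1-\lambda^m)=\alpha+L(m)\geq r$, we also get $r(1-\lambda^k)\leq\alpha$.
Throughout the cycle, therefore,
\[
x(t)\leq\min\{b,\alpha\}+e^{-(t-t')/\tau}x(t').
\]

Now suppose that $x(t')\leq[b-\alpha]_++e^{-t'/\tau}[x(0)]_+$, which holds at $t'=0$.
As $\min\{b,\alpha\}+[b-\alpha]_+=b$, both cases give $x(t)\leq b+e^{-t/\tau}[x(0)]_+$ during the cycle.
The launch subtracts $\alpha$ and restores the hypothesis for the next cycle.
The upper bound follows by induction.

(iii) Here $\nu^\star=\min\{\nu\geq1:P(\nu)\leq c^\star\}$.
From $\lambda r>r-\alpha$ we get $(r-\alpha)/\lambda<c^\star<r$.
Thus $0<\Delta^\star<\Delta_0$ and $P(\nu_\alpha)<c^\star$, so $\nu^\star\leq\nu_\alpha$.
On $[1,\nu_\alpha]$, the conditions $H(\nu)\geq\Delta^\star$ and $P(\nu)\leq c^\star$ are equivalent.
Hence $\nu_{\Delta^\star}=\nu^\star$, and $\Delta^\star$ is optimal by Theorems~\ref{th:exact} and~\ref{th:opt}.
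Finally, $r-\lambda c^\star=c^\star+\alpha-r=\varepsilon<\alpha$, and (ii) gives the estimate for $|x(t)|$.
\hfill$\blacksquare$

\end{document}
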